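# Bellman Calibration beyond the Cube-Root Rate: Faster Value Bounds and the Minimax Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman calibration adjusts a learned value predictor $\hat v$ so that its predictions match their average Bellman targets. Van der Laan and Kallus showed that histogram calibration has calibration error of order $(\log n/n)^{1/3}$ and value error at most $\kappa\|\hat v-v_0\|+O\{\kappa(\log n/n)^{1/3}\}$, where $\kappa$ is the effective horizon times a coverage factor. We give a procedure with calibration error $O(n^{-1/3})$ and value error $O(\kappa\|\hat v-v_0\|+n^{-2/3})$. The additive term depends on neither the horizon nor coverage, and its exponent is optimal. The procedure retains the earlier oracle inequality and corrects affine and smooth distortions at the usual regression rates. To reach smaller calibration errors, we construct a stochastic rounding to $B$ levels that adds only $O(B^{-2})$ to the Bellman residual, for every distribution of predictions. For stationary data, matching lower bounds determine the trade-off between calibration and value error, including its dependence on the horizon. No result assumes Bellman completeness.

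## 1 Introduction

A value predictor is often trained on a large log and then calibrated on a much smaller sample. The calibration step should make the predictions reliable without losing the accuracy gained in training. In reinforcement learning these goals conflict. Each error made during calibration enters a fixed-point equation, where the horizon and distribution shift magnify it.

Van der Laan and Kallus [1] introduced Bellman calibration and analyzed iterated histogram regression with $B$ bins. Let $H=(1-\gamma)^{-1}$ and $\kappa=H\sqrt{\mathcal C_{B,\gamma}}$, where $\mathcal C_{B,\gamma}$ is their aggregated concentrability. Apart from nuisance, iteration and confidence terms, their Theorems 3 and 4 give
$$
\mathrm{Cal}(V)\lesssim\sqrt{\tfrac Bn\log\tfrac nB},\qquad
\|V-v_0\|\le\kappa\min_{v\text{ binned}}\|v-v_0\|+C\kappa\sqrt{\tfrac Bn\log\tfrac nB}.
\tag{1}
$$
The approximation term can be of order $1/B$ even when $\hat v=v_0$. Hence no choice of $B$ brings this value bound below $\kappa n^{-1/3}$ in general. We show that calibration does not require this loss, and we identify the loss that it does require.

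**Table 1.** Additive value error with known importance weights and fixed confidence. Here $a_1$ is a one-step coverage factor, at most 2 for stationary data.

| Benchmark | Our calibration error | From (1) | This paper |
|---|---|---|---|
| $\hat v$ | $n^{-1/3}$ | $\kappa(\log n/n)^{1/3}$ | $n^{-2/3}$ |
| affine map of $\hat v$ | $n^{-1/3}$ | $\kappa(\log n/n)^{1/3}$ | $a_1^2\kappa\,n^{-1/2}$ |
| $\beta$-smooth map of $\hat v$, $\beta>1$ | $n^{-1/3}$ | $\kappa(\log n/n)^{1/3}$ | $a_1^2\kappa\,n^{-\beta/(2\beta+1)}$ |
| $\hat v$, any $B\ge n^{1/5}$ | $\sqrt{B/n}$ | $\kappa/B+\kappa\sqrt{(B/n)\log(n/B)}$ | $1/B$ |

The middle rows use Condition C4 below. The last row uses randomized predictions.

**Contributions.**

1. We propose **Certified Bellman Calibration**, whose calibration error is controlled without any coverage condition (Theorem 1).
2. We prove **faster value-error bounds** with the same bins and coverage coefficient as in (1) (Theorems 2 and 3).
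3. We construct **balanced stochastic rounding**, which reduces the discretization cost from $\kappa/B$ to at most $1/B+\kappa/B^2$ (Theorem 4).
4. We find the **minimax trade-off** for stationary data. It has three regimes (Theorem 5).

### 1.1 Related work

**Bellman calibration.** The criterion, the doubly robust target and the aggregated resolvent argument come from [1]. Morimura [2] calibrates along a learned error score. This changes the approximation term but keeps a statistical term of the form in (1). Occupancy ratios are calibrated in [3]. Bellman tournaments [4] give oracle inequalities for selecting among value predictors, but do not calibrate the selected one.

**Post-hoc calibration.** Kumar, Liang and Ma [5] bin a fitted parametric map, and show that verifying calibration on $N$ levels takes a number of samples proportional to $\sqrt N$. Our test adapts their debiased statistic and that of T-Cal [6]. One of our lower bounds uses Ingster's mixture method, as [6] does. Checking a predictor on held-out data before releasing it appears in [7]. Hu, Tian and Yang [8] obtain optimal online recalibration with observed labels. They measure additive excess loss, whereas we allow a multiple of the initial error, as (1) does. Randomizing between neighboring forecasts is classical [9], and unbiased rounding to optimized knots is known as dual quantization [10]. Our choice of knots has a different purpose: it makes each knot nearly equal to the mean of the inputs rounded to it.

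**Relation to Bellman learning.** The factor $(1-\gamma^2)^{-1/2}$ for stationary projected equations is due to Tsitsiklis and Van Roy [11]; see [12, 13] for the optimality of approximation factors. Our correction step is a form of Morozov's discrepancy principle. Our pilot is a split-sample instrumental-variable estimator [14], related to sieve methods for policy evaluation [15]. Randomized bins are a case of soft state aggregation [16].

## 2 Calibration for Value Functions

### 2.1 Setup and Notation

We observe i.i.d. transitions $O=(S,A,R,S')$ from a discounted MDP, with $S\sim\rho$ and $A\sim b_0(\cdot\mid S)$. They are split into two folds of size $n\ge2$. Let $P$ and $r$ be the transition operator and mean reward under the target policy $\pi$. Put $\mathcal Tv=r+\gamma Pv$ and $\mathcal L=I-\gamma P$, and let $v_0=\mathcal Tv_0$ be the value function.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $\|\cdot\|_n$ for the empirical norm on the second fold. Let $X=\hat v(S)$. The calibration error of [1] is
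$$
\mathrm{Cal}(v)=\big\|E[(\mathcal Tv-v)(S)\mid v(S)]\big\|.
$$

A *randomized* predictor may also use a uniform variable $U$, drawn afresh for each state. We treat $U$ as part of the state, so all errors refer to the realized prediction. This changes neither $v_0$ nor stationarity of $\rho$. Randomization is needed only in Sections 3.3 and 4.

### 2.2 Bellman Targets and Conditions

Let $w=\pi/b_0$ and $q_v(s,a)=E[R+\gamma v(S')\mid s,a]$, with estimates $\hat w$ and $\hat q_v$. For randomized $v$, compute $\hat q_v$ after averaging over $U$. The doubly robust target is
$$
\hat Y_v=(\pi\hat q_v)(S)+\hat w(A\mid S)\{R+\gamma v(S')-\hat q_v(S,A)\}.
$$
Its bias, computed in the proof of [1, Theorem 2], is
$$
E[\hat Y_v\mid S]-\mathcal Tv(S)=b_0\{(w-\hat w)(\hat q_v-q_v)\}(S).
\tag{2}
$$
Here $\pi(\cdot)$ and $b_0\{\cdot\}$ average over actions. We choose units in which values lie in $[-1,1]$.

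- **C1 (Boundedness).** $|R|\le1$, $|\hat v|\le1$ and $|r|\le1-\gamma$. The functions $w$, $\hat w$ and $\hat q_v$, for $\|v\|_\infty\le1$, are bounded by $M$.
- **C2 (Sample splitting).** $\hat v$, $\hat w$ and $v\mapsto\hat q_v$ are independent of the calibration data.
- **C3 (Stability).** $\|\hat q_v-\hat q_{v'}\|_\infty\le M\|v-v'\|_\infty$ whenever $v,v'$ are bounded by 1.

These are versions of the three regularity conditions in [1]. The bound on $r$ makes explicit that Bellman updates stay in the value range. Condition C3 holds for $\hat q_v=0$, and for $\hat q_v=\hat r+\gamma\hat Pv$ with a Markov kernel $\hat P$. Unless stated otherwise, the constants in $C$ and $\lesssim$ depend only on $M$.

### 2.3 Binning and Coverage

A *binning* $J$ is a finite-valued function of $(\hat v(S),U)$. Let $\mathcal H_J$ be the functions of $J$, and $\mathcal K_J$ those bounded by 1. Let $\Pi_J$ be conditional expectation given $J$, defined as the $\rho$-mean on null cells, and put $P_J=\Pi_JP$. Define
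$$
\mathrm{res}_J(v)=\|\Pi_J(\mathcal Tv-v)\|,\qquad
\kappa_J=\sum_{k\ge0}\gamma^k\Big\|\frac{d(\rho P_J^k)}{d\rho}\Big\|_\infty^{1/2},\qquad
a_1=1+\gamma\Big\|\frac{d(\rho P)}{d\rho}\Big\|_\infty^{1/2}.
$$
By Jensen's inequality, $\mathrm{Cal}(v)\le\mathrm{res}_J(v)$ for $v\in\mathcal H_J$, and $\|\mathcal Tv-v\|\le a_1\|v-v_0\|$ for every $v$.

For histogram bins, $\kappa_J$ is exactly the factor $\kappa$ in (1). All value bounds assume $\kappa_J<\infty$. If $\rho P=\rho$, then $\kappa_J=H$. Set
$$
\alpha_J=\sqrt H\ \text{ if }\rho P=\rho,\qquad \alpha_J=\kappa_J\ \text{ otherwise}.
$$
Since $\rho P_J=\rho P$, we have $a_1\le2\alpha_J\le2\kappa_J$.

## 3 Post-hoc Bellman Calibration

### 3.1 Certified Bellman Calibration

Fix an integer $B\ge2$ and $\delta\in(0,1)$, and put
$$
\ell=\log(e/\delta),\quad m=B+\ell,\quad \eta=\sqrt{m/n},\quad
\tau=\frac\ell m+\frac{n\ell^2}{m^4},\quad
\Delta_B=\frac{\ell^{3/2}}{B^2}+\frac{\ell}{\sqrt{nB}}.
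$$
For $L\ge1$, let $\mathcal G_L$ be the $L$-Lipschitz maps of $[-1,1]$ into itself. The *equal-width bins* are the $B$ right-closed intervals of length $2/B$, with $-1$ added to the first.

**Algorithm 1 (Certified Bellman Calibration).**

*Input:* a pilot map $g_0\in\mathcal G_L$ independent of both folds, by default the identity with $L=1$; a binning $J$ with at most $B$ cells, which may depend on the first fold; a tolerance $t\ge\eta$. Write $f=g_0\circ\hat v$. Let $C_0$ be a sufficiently large constant.

1. **Round finely.** Let $k(I)$ count the first-fold values of $X$ in $I$. Start from $x_0=-1$. Until reaching 1, let $x_j$ be the smallest $x>x_{j-1}$ that is an equal-width bin edge or satisfies
$$\{1+k((x_{j-1},x])\}(x-x_{j-1})\ge\tau .$$
Let $\hat v^\sharp$ be the smallest grid point that is at least $\hat v$. Let $J^\sharp$ be the binning it defines, and set $f^\sharp=g_0\circ\hat v^\sharp$.

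2. **Certify.** On the second fold, let $Z_i=\hat Y_{f^\sharp}(O_i)-f^\sharp(S_i)$, and let $n_j$ count the observations in cell $j$ of $J^\sharp$. Return $V=f^\sharp$ if
$$
\hat\Psi:=\frac1n\sum_{j:n_j\ge2}\frac1{n_j-1}\sum_{i\ne i'\text{ in cell }j}Z_iZ_{i'}\ \le\ C_0t^2 .
$$

3. **Otherwise, correct minimally.** Let $\widehat{\mathrm{res}}(v)$ be the $\|\cdot\|_n$-norm of the second-fold means of $\hat Y_v-v(S)$ over the cells of $J$. Return $V=V^\flat$, where
$$
V^\flat\in\arg\min\Big\{\|v-f\|_n:\ v\in\mathcal K_J,\ \ \widehat{\mathrm{res}}(v)\le\min_{\mathcal K_J}\widehat{\mathrm{res}}+C_0t\Big\}.
$$

The minima exist by C3 and compactness. Step 3 is a convex program when $v\mapsto\hat q_v$ is affine.

**Theorem 1 (Calibration error).** *Assume C1–C3. With probability at least $1-\delta$,*
$$
\mathrm{Cal}(V)\lesssim t+\nu,\qquad
\nu:=\sup_{v\in\mathcal K_J\cup\{f^\sharp\}}\big\|b_0\{(\hat w-w)(\hat q_v-q_v)\}\big\| .
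$$

The nuisance term is the product error of [1], here maximized over a class rather than over iterates. It vanishes when the weights are known.

### 3.2 Histogram Calibration

**Theorem 2 (Value error with histogram bins).** *Assume C1–C3. Use the equal-width bins and $t=\eta+8L/B$. With probability at least $1-\delta$, the bound of Theorem 1 holds together with*
$$
\|V-v_0\|\le\kappa_J\min_{v\in\mathcal H_J}\|v-v_0\|+C\kappa_J(t+\nu)
\tag{3}
$$
*and*
$$
\|V-v_0\|\lesssim a_1\|f-v_0\|+\alpha_J\min_{g\in\mathcal G_L}\|g\circ\hat v-v_0\|+\kappa_J\nu+L\Delta_B .
\tag{4}
$$
*In particular, with the identity pilot, known weights and $B=\lceil n^{1/3}\rceil$,*
$$
\mathrm{Cal}(V)\lesssim n^{-1/3}+\sqrt{\ell/n},\qquad
\|V-v_0\|\lesssim\alpha_J\|\hat v-v_0\|+\ell^{3/2}n^{-2/3}.
\tag{5}
$$

**Proof idea.** At accuracy $\eta$, the data suffice to fit $B$ levels but to check about $B^2$. The check is hindered by cells that contain a single observation, and the grid in Step 1 leaves only $O(B+\ell)$ of them. If the check passes, we pay only for fine rounding. If it fails, the pilot's error or the nuisance error is already large enough to absorb a further loss of $t$. Step 3 keeps this loss from being multiplied by $\kappa_J$, because it tolerates the residual caused by binning instead of propagating it.

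**Discussion.** For $B\ge n^{1/3}$ and $L=1$ we have $t\lesssim\eta$. Theorem 1 and (3) then recover (1) without its logarithm and with the same coefficient on the approximation error. For smaller $B$, Step 3 alone with $t=\eta$ does the same (Lemma 7). Bound (4) is the additional guarantee. Histogram regression itself cannot satisfy (5): already for $\gamma=0$, noisy rewards and uniformly distributed $\hat v=v_0$, its squared error has order $B^{-2}+B/n$.

**Mis-scaled predictors.** A fitted pilot extends the gain to predictors that are informative but distorted. Let $\mathcal V$ be a linear space of bounded functions on $[-1,1]$, of dimension $d\le B$. Put $\mathcal U=\{g\circ\hat v:g\in\mathcal V\}$.

- **C4 (Resolution).** For a sufficiently small constant $c_0$ and all $u\in\mathcal U$,
$$\|u-\Pi_Ju\|+\eta\|u\|_\infty\le c_0\|u\|/\kappa_J.$$

**Theorem 3 (Value error with a fitted pilot).** *In the setting of Theorem 2, assume C4 and use $\hat Y_v=w\{R+\gamma v(S')\}$ with known $w$. Fit the pilot of Appendix D on two further folds of size $n$. With probability at least $1-2\delta$, the conclusions (3), (4) and $\mathrm{Cal}(V)\lesssim t$ hold, and*
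$$
\|V-v_0\|\lesssim a_1^2\kappa_J\Big\{\min_{g\in\mathcal V\cap\mathcal G_L}\|g\circ\hat v-v_0\|+\sqrt{\frac{d+\ell}n}\Big\}+L\Delta_B .
$$

The statistical term now involves $d$ in place of $B$, and the comparator is not binned. Consider two examples with $B=\lceil n^{1/3}\rceil$.

*Affine maps.* Let $\sigma_X$ be the standard deviation of $X$. Then $\|u-\Pi_Ju\|\le\|u\|/(B\sigma_X)$ and $\|u\|_\infty\le3\|u\|/\sigma_X$. So C4 holds once $3\kappa_J(\eta+1/B)\le c_0\sigma_X$, and the rate is $n^{-1/2}$.

*Smooth maps.* Suppose $\hat v$ takes values in an interval on which $X$ has a density bounded above and below. Suppose $v_0=\theta\circ\hat v$, where $\theta$ is $\beta$-Hölder with $\beta>1$, $\|\theta\|_\infty<1$ and $\|\theta'\|_\infty<L$. Use splines of degree $\lceil\beta\rceil$ with equally spaced knots on that interval, extended by constants, with $d\asymp n^{1/(2\beta+1)}$. The standard inverse inequalities give $\|u\|_\infty=O(\sqrt d)\|u\|$ and $\|u-\Pi_Ju\|=O(d/B)\|u\|$. Thus C4 holds for large $n$ if $\kappa_J$ stays bounded. Some spline approximates $\theta$ within $O(d^{-\beta})$ and $\theta'$ within $O(d^{1-\beta})$, so it eventually lies in $\mathcal G_L$. The rate is $n^{-\beta/(2\beta+1)}$, which is minimax already for $\gamma=0$ [17].

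### 3.3 Balanced Stochastic Rounding

Calibration error below $n^{-1/3}$ calls for $B<n^{1/3}$. The residual caused by hard bins, of order $1/B$, then exceeds the tolerance. We therefore change the binning.

Take knots $-1=y_0\le\dots\le y_{B-1}=1$, and let $h_j=y_j-y_{j-1}$. Given $X$, find the first $j$ with $h_j>0$ and $X\in[y_{j-1},y_j]$. Set $J=j$ with probability $(X-y_{j-1})/h_j$, and $J=j-1$ otherwise. Then $E[y_J\mid X]=X$, so rounding leaves the expected next-state prediction unchanged.

Calibration also needs the reverse relation $E[X\mid J]\approx y_J$. For a probability measure $\mu$ on $[-1,1]$, define
$$
F_j(\mu)=\int\frac{(x-y_{j-1})_+(y_j-x)_+}{h_j}\,\mu(dx),\qquad 1\le j<B,
$$
with $0/0=0$. Call the knots *balanced for $\mu$* if $\sqrt{F_j(\mu)}/\min(j,B-j)$ does not depend on $j$.

**Lemma 1 (Balanced rounding).** *Every probability measure $\mu$ on $[-1,1]$ has balanced knots. For $X\sim\mu$, they satisfy*
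$$
E[y_J\mid X]=X,\qquad \|y_J-X\|\le\frac3B,\qquad \big\|E[X\mid J]-y_J\big\|\le\frac8{B^2}.
$$

The last bound is of second order although $\mu$ need not have a density.

**Theorem 4 (Value error with balanced rounding).** *Assume C1–C3. Use the identity pilot, knots balanced for the first-fold empirical law of $X$, and $t=C_1\eta$ for a sufficiently large constant $C_1$. For every $B\ge2$, with probability at least $1-\delta$,*
$$
\mathrm{Cal}(V)\lesssim\eta+\nu,\qquad
\|V-v_0\|\lesssim\alpha_J\|\hat v-v_0\|+\kappa_J\nu+\frac1B+\frac{\kappa_J}{B^2}\,\mathbf 1\{B<n^{1/5}\}.
$$

Here $\kappa_J$ belongs to the randomized binning. It equals $H$ for stationary data. In general it may differ from the coefficient of the equal-width bins.

## 4 The Minimax Trade-off

Let $\mathcal M_\gamma$ consist of the pairs of a single-action MDP and a predictor $\hat v$ with $\rho P=\rho$, $|R|\le1$, $|r|\le1-\gamma$ and $|\hat v|\le1$. Call $(\zeta,K,\Delta)$ *attainable* if some procedure, given $\hat v$ and $2n$ transitions, satisfies
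$$
\mathrm{Cal}(V)\le\zeta\quad\text{and}\quad\|V-v_0\|\le K\|\hat v-v_0\|+\Delta
$$
with probability at least $0.9$ on every member of $\mathcal M_\gamma$. The output may be randomized and may depend on the whole state.

**Theorem 5 (Minimax additive error).** *Let $B\ge2$ be an integer, $\eta_B=\sqrt{B/n}$ and $\sqrt H\le K\le H$. Define*
$$
\Delta^\star=\begin{cases}
\min\{1,\ B^{-1}+HB^{-2}\},& B<n^{1/5},\\[2pt]
B^{-1},& n^{1/5}\le B<(n/K^2)^{1/3},\\[2pt]
B^{-2},& B\ge\max\{n^{1/5},(n/K^2)^{1/3}\}.
\end{cases}
$$

*(a) If $B\le2n^{1/3}$, the procedure of Theorem 4 attains $(C\eta_B,\,CK,\,C\Delta^\star)$ for an absolute constant $C$.*

*(b) For every $C'\ge1$ there is $c>0$, depending only on $C'$, such that $(c\eta_B,\,C'K,\,c\Delta^\star)$ is not attainable whenever $\eta_B\le1/H$.*

**Discussion.** The restriction in (b) excludes only a trivial range, since the zero predictor has calibration error at most $1/H$. Taking $B$ to be a large multiple of $n^{1/3}$ shows that the exponent $2/3$ in (5) is optimal.

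The transitions occur at calibration errors $(Kn)^{-1/3}$ and $n^{-2/5}$. For $n\gg K^5$, moving below the first raises the additive error from $B^{-2}$ to $B^{-1}$. Moving below the second adds the term $H/B^2$, which dominates when $B<H$.

The range of $K$ starts at $\sqrt H$ because post-hoc calibration cannot have a factor of smaller order (Appendix F.4).

## 5 Conclusion

Bellman calibration at the cube-root rate costs a multiple of the initial error plus $n^{-2/3}$. It is also compatible with parametric and smooth rates for correcting a distorted predictor. Stricter calibration costs more, and balanced rounding attains the optimal cost for stationary data.

Three questions remain. Our lower bounds do not address the dependence on coverage for nonstationary data. They use reward noise of the order of the value range, so less noise may permit better horizon dependence. Finally, we do not know whether deterministic predictors attain all of Theorem 5(a).

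## References

1. L. van der Laan and N. Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694.
2. T. Morimura. Error-guided Bellman calibration for semi-offline value estimation. arXiv:2611.36021.
3. L. van der Laan and N. Kallus. Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858.
4. L. van der Laan, V. Syrgkanis and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
5. A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. NeurIPS, 2019.
6. D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. arXiv:2203.01850.
7. R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren and R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851.
8. L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689.
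9. D. P. Foster. A proof of calibration via Blackwell's approachability theorem. Games Econ. Behav., 1999.
10. G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. SIAM J. Numer. Anal., 2012.
11. J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes. IEEE Trans. Automat. Control, 1999.
12. W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. Math. Oper. Res., 2023.
13. P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.
14. J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. J. Bus. Econ. Stat., 1995.
15. X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. ICML, 2022.
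16. S. Singh, T. Jaakkola and M. I. Jordan. Reinforcement learning with soft state aggregation. NIPS, 1994.
17. C. J. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.
18. V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab., 2004.
19. D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. Random Structures Algorithms, 1998.
20. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
21. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.

## Appendix A. Contraction Results

The map $\Pi_J\mathcal T$ is a sup-norm contraction of $\mathcal K_J$ into itself. Let $V_J^\star$ be its fixed point, so that $\mathrm{res}_J(V_J^\star)=0$. The first lemma restates the resolvent argument of [1].

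**Lemma 2 (Resolvent bounds).** *If $x$ is bounded and $|x|\le y+\gamma P_J|x|$ almost everywhere, then $\|x\|\le\kappa_J\|y\|$. Consequently, for $v,v'\in\mathcal H_J$,*
$$
\|v-v'\|\le\kappa_J\{\mathrm{res}_J(v)+\mathrm{res}_J(v')\},\qquad
\|V_J^\star-v_0\|\le\kappa_J\|v_0-\Pi_Jv_0\|.
$$

*Proof.* Replace $y$ by $(|x|-\gamma P_J|x|)_+$, so that the hypothesis holds everywhere. Iteration gives $|x|\le\sum_k\gamma^kP_J^ky$. Jensen's inequality gives $\|P_J^ky\|^2\le\int y^2\,d(\rho P_J^k)$, which proves the first claim. The others follow from
$$
(I-\gamma P_J)(v-v')=\Pi_J(\mathcal Tv'-v')-\Pi_J(\mathcal Tv-v),\qquad
(I-\gamma P_J)(V_J^\star-v_0)=\Pi_Jv_0-v_0.\qquad\square
$$

The next lemma supplies a comparison point for Step 3. It removes the residual caused by prediction error and leaves the residual caused by binning.

**Lemma 3 (A nearly calibrated comparator).** *Let $f^\circ$ be bounded, let $W_0\in\mathcal K_J$, and put $z=\Pi_J\mathcal L(f^\circ-W_0)$. There is $W\in\mathcal K_J$ with*
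$$
\mathrm{res}_J(W)\le\|z\|,\qquad\|W-v_0\|\le\|W_0-f^\circ\|+2\alpha_J\|f^\circ-v_0\|.
$$

*Proof.* Let $W$ be the fixed point of the sup-norm contraction $v\mapsto\mathrm{clip}_{[-1,1]}(\Pi_J\mathcal Tv-z)$ on $\mathcal K_J$. Since $|\Pi_J\mathcal TW|\le1$, we have $|W-\Pi_J\mathcal TW|\le|z|$. This is the first claim.

Put $u=v_0-f^\circ$ and $x=W-W_0-u$. Then $W-v_0=x+(W_0-f^\circ)$, so it suffices to bound $x$. From $\mathcal TW=v_0+\gamma P(W-v_0)$ we obtain
$$
\Pi_J\mathcal TW-z-W_0=\Pi_J(u+\gamma Px)\quad\text{a.e.}
\tag{6}
$$
Clipping does not increase the distance to $W_0$. Hence $|x|\le|u|+|\Pi_Ju|+\gamma P_J|x|$, and Lemma 2 gives $\|x\|\le2\kappa_J\|u\|$.

Now let $\rho P=\rho$. Clipping projects onto an interval containing $W_0$, so $(\Pi_J\mathcal TW-z-W)(W-W_0)\ge0$ pointwise. Integrating and using (6) gives $\langle\mathcal Lx,x+u\rangle\le0$. Since $\|Px\|\le\|x\|$,
$$
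(1-\gamma^2)\|x\|^2\le\|x\|^2-\|\gamma Px\|^2=2\langle\mathcal Lx,x\rangle-\|\mathcal Lx\|^2\le-2\langle\mathcal Lx,u\rangle-\|\mathcal Lx\|^2\le\|u\|^2 .
$$
Thus $\|x\|\le\sqrt H\|u\|$. $\square$

## Appendix B. Concentration Inequalities

We condition on the training data and the pilot. Statements about the second fold also condition on the first. "With high probability" means with probability at least $1-\delta/C$, where $C$ is large enough for a union bound over the fixed number of such statements.

**Lemma 4 (Binwise means).** *Fix a binning $J$ with at most $B$ cells and a function $Z$ of $O$ with $|Z|\le1$. Let $\mu=E[Z\mid J]$, and let $\hat\mu$ be its empirical version, set to zero on empty cells. For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$
\|\hat\mu-\mu\|+\|\hat\mu-\mu\|_n\lesssim\sqrt{\frac{B+x}n},\qquad
\big|\|v\|_n-\|v\|\big|\lesssim\|v\|_\infty\sqrt{\frac{B+x}n}\quad\text{for all }v\in\mathcal H_J.
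$$

*Proof.* We use the method of mixtures [18]. Discard null cells. Let $p_j$ and $\hat p_j$ be the true and empirical cell masses, and put
$$
D_j=\hat p_j\hat\mu_j-p_j\mu_j,\qquad T(Z)=\sum_j\frac{D_j^2}{\hat p_j+2p_j}.
$$
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applying it to $y=u_JZ$ gives, for every vector $u$,
$$
E\exp\Big\{n\sum_ju_jD_j-\frac n2\sum_ju_j^2(\hat p_j+p_j)\Big\}\le1 .
$$
Integrate over independent $u_j\sim N(0,1/(np_j))$. This yields $E[\Theta^{-1/2}e^{nT(Z)/2}]\le1$, where $\Theta=\prod_j(2+\hat p_j/p_j)$.

For distinct cells, $E\prod\hat p_j\le\prod p_j$, so $E\Theta\le3^B$. Cauchy–Schwarz gives $Ee^{nT(Z)/4}\le3^{B/4}$. Hence $T(Z)+T(1)\lesssim(B+x)/n$ with the stated probability.

With $d_j=\hat p_j-p_j$,
$$
\hat p_j(\hat\mu_j-\mu_j)=D_j-d_j\mu_j,\qquad p_j(\hat\mu_j-\mu_j)=D_j-d_j\hat\mu_j.
$$
Therefore $\sum_j(\hat p_j+2p_j)(\hat\mu_j-\mu_j)^2\le18\{T(Z)+T(1)\}$. The norm comparison follows from $\sum_j(\sqrt{\hat p_j}-\sqrt{p_j})^2\le2T(1)$. $\square$

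**Lemma 5 (The fine grid).** *Always $\|\hat v^\sharp-\hat v\|_\infty\le2/B$, and the number $N$ of cells of $J^\sharp$ satisfies $N\ell\lesssim m^2$. Let $p_j$ be their masses. With high probability,*
$$
\sum_j\frac1{1+np_j}\lesssim m,\qquad\|\hat v^\sharp-\hat v\|\lesssim\Delta_B .
$$

*Proof.* The first claim holds because every bin edge is a grid point.

The cells are $\{-1\}$ and the intervals $I_j=(x_{j-1},x_j]$, with lengths $h_j$ and interiors $I_j^\circ$. By construction, $\{1+k(I_j^\circ)\}h_j\le\tau$. All but at most $B+1$ cells also satisfy $\{1+k(I_j)\}h_j\ge\tau$; call these regular.

If there are $N'$ regular cells, Cauchy–Schwarz gives $N'\sqrt\tau\le\sqrt{2(N'+n)}$. Thus
$$
N'\le4/\tau+2\sqrt{n/\tau}\le(4m+2m^2)/\ell,
$$
and $N\ell\lesssim m^2$.

Let $p$ be the law of $X$, and define
$$
\Lambda(x)=\sup_{\text{intervals }I\ni x}\max\Big\{\frac{1+k(I)}{1+np(I)},\ \frac{1+np(I)}{1+k(I)}\Big\}.
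$$
We claim that $\Pr\{\Lambda(x)>s\}\le Ce^{-cs}$, uniformly in $x$. Split $I$ at $x$. At the cost of a factor 2, it suffices to treat a nested family of sets. By the quantile transform, we may then replace $(k(I),np(I))$ by $(\mathsf N(y),y)$ with $0\le y\le n$. Here $\mathsf N(y)$ counts how many of $n$ independent uniforms on $[0,n]$ are at most $y$. Take $s\ge13$.

- If $1+\mathsf N(y)>s(1+y)$, choose $i\ge0$ with $2^i\le1+y<2^{i+1}$. Then $\mathsf N(2^{i+1})\ge(s-1)2^i$. By Chernoff's bound, this has probability at most $2^{-(s-1)2^i}$.
- If $1+y>s\{1+\mathsf N(y)\}$, choose $y'=2^i(s-1)$, $i\ge0$, with $y'\le y<2y'$. Then $\mathsf N(y')\le y'/2$, which has probability at most $e^{-y'/8}$.

Summing over $i$ proves the claim. By Jensen's inequality, $\int_{-1}^1\Lambda$ has a bounded exponential moment. Hence $\int\Lambda\lesssim\ell$ with high probability. On this event,
$$
\sum_j\frac1{1+np_j}\le B+1+\sum_{\text{regular}}\frac{h_j}\tau\,\frac{1+k(I_j)}{1+np_j}\le B+1+\frac1\tau\int\Lambda\lesssim m .
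$$
Grid points are not moved by rounding, so also
$$
\|\hat v^\sharp-\hat v\|^2\le\sum_jp(I_j^\circ)h_j^2\le\frac\tau n\sum_jh_j\frac{np(I_j^\circ)}{1+k(I_j^\circ)}\le\frac\tau n\int\Lambda\lesssim\frac{\ell\tau}n\le\Delta_B^2.\qquad\square
$$

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Technical lemmas

**Lemma 6 (Certification).** *With high probability, the following holds. If Step 2 accepts, then $\mathrm{res}_{J^\sharp}(f^\sharp)\lesssim t+\nu$. If it rejects, then*
$$
t<\mathrm{res}_{J^\sharp}(f^\sharp)+\nu\le a_1\|f-v_0\|+4L/B+\nu .
\tag{7}
$$

*Proof.* Work on the event of Lemma 5. Let $\mu=E[Z\mid J^\sharp]$. By (2), $\big|\|\mu\|-\mathrm{res}_{J^\sharp}(f^\sharp)\big|\le\nu$.

We have $\Pr(n_j\le1)\le\min\{1,2/(np_j)\}\le3/(1+np_j)$. The indicators of these events are negatively associated, so Chernoff's bound applies to their sum [19]. With high probability, at most $Cm$ observations are therefore alone in their cell. Put $Q=\sum_{j:n_j\ge2}n_j\mu_j^2$. Bernstein's inequality for $\sum_i\mu(S_i)^2$ now gives, with high probability,
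$$
\tfrac12n\|\mu\|^2-Cm\le Q\le2n\|\mu\|^2+Cm .
$$

Condition on the cell labels. The variables $\xi_i=Z_i-\mu(S_i)$ are independent, centered and bounded, and
$$
n\hat\Psi=Q+2\sum_{i\text{ not alone}}\mu(S_i)\xi_i+\xi^\top G\xi .
$$
The matrix $G$ is block diagonal, with zero diagonal and off-diagonal entries $1/(n_j-1)$ in block $j$. Thus $\|G\|_{\rm op}\le1$ and $\|G\|_F^2\le2N$.

With high probability, Hoeffding's inequality bounds the absolute value of the linear term by $C\sqrt{\ell Q}\le Q/2+C'\ell$. The Hanson–Wright inequality [20] bounds that of the quadratic term by $C(\|G\|_F\sqrt\ell+\|G\|_{\rm op}\ell)\lesssim m$. Consequently,
$$
\tfrac14\|\mu\|^2-C\eta^2\le\hat\Psi\le3\|\mu\|^2+C\eta^2 .
$$
Take $C_0\ge3+C$. Acceptance gives $\|\mu\|\lesssim t$, and rejection gives $\|\mu\|>t$. The last inequality in (7) follows from $\|f^\sharp-f\|_\infty\le2L/B$. $\square$

**Lemma 7 (Correction).** *With high probability, $\mathrm{res}_J(V^\flat)\lesssim t+\nu$, and every $W\in\mathcal K_J$ satisfies*
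$$
\|V^\flat-v_0\|\le\|W-v_0\|+C\kappa_J\{\mathrm{res}_J(W)+t+\nu\}.
\tag{8}
$$
*If also $\mathrm{res}_J(W)\le t/2$, then*
$$
\|V^\flat-v_0\|\lesssim\|W-v_0\|+\|f-v_0\|+\eta+\kappa_J\nu .
\tag{9}
$$

*Proof.* For $v\in\mathcal K_J$, write $Z_v=\hat Y_v-v(S)$ and $v^{(k)}=2^{-k}\lfloor2^kv\rfloor$. By C3,
$$
Z_v=Z_{v^{(0)}}+\sum_{k\ge1}(Z_{v^{(k)}}-Z_{v^{(k-1)}}).
$$
As $v$ varies, the $k$th term ranges over at most $2^{(k+2)B}$ functions, each bounded by $C2^{-k}$. Apply Lemma 4 to each, with $x=(k+2)B+k+\ell+C$. The resulting errors sum to $O(\eta)$. Together with (2), this gives, with high probability,
$$
\sup_{v\in\mathcal K_J}|\widehat{\mathrm{res}}(v)-\mathrm{res}_J(v)|\le C\eta+\nu .
\tag{10}
$$
Since $V_J^\star\in\mathcal K_J$, we have $\min\widehat{\mathrm{res}}\le C\eta+\nu$. Hence $\mathrm{res}_J(V^\flat)\lesssim t+\nu$, and Lemma 2 gives (8).

If $\nu>t/2$, then (9) follows from (8). Otherwise, (10) shows that $W$ is feasible in Step 3, for $C_0$ large. Therefore $\|V^\flat-W\|_n\le2\|W-f\|_n$.

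Bernstein's inequality gives $\|f-\Pi_Jf\|_n\lesssim\|f-\Pi_Jf\|+\eta$ with high probability. Using the norm comparison of Lemma 4 twice,
$$
\|V^\flat-W\|\lesssim\|W-\Pi_Jf\|+\|\Pi_Jf-f\|+\eta\lesssim\|W-f\|+\eta .
$$
This implies (9). $\square$

### C.2 Proof of Theorem 1

The two possible outputs lie in $\mathcal H_{J^\sharp}$ and $\mathcal H_J$. Their calibration errors are at most the residuals bounded in Lemmas 6 and 7. Those two residual bounds do not use coverage. $\square$

### C.3 Proof of Theorem 2

*Acceptance.* Lemma 5 gives $\|V-v_0\|\le\|f-v_0\|+CL\Delta_B$, which implies (4).

Let $f_J\in\mathcal K_J$ be $g_0$ evaluated at the right edge of the bin containing $\hat v$. Then $\|f_J-f^\sharp\|_\infty\le2L/B$. Since $J^\sharp$ refines $J$,
$$
\mathrm{res}_J(f_J)\le\mathrm{res}_{J^\sharp}(f^\sharp)+4L/B\lesssim t+\nu .
$$
Lemma 2, applied to $f_J$ and $V_J^\star$, gives (3).

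*Rejection.* Bound (8) with $W=V_J^\star$, together with Lemma 2, gives (3).

For $g\in\mathcal G_L$, apply Lemma 3 with $f^\circ=g\circ\hat v$ and with $W_0$ equal to $g$ at the right bin edge. Here $\|W_0-f^\circ\|_\infty\le2L/B$, so $\|z\|\le4L/B\le t/2$. By (9),
$$
\|V-v_0\|\lesssim\alpha_J\|g\circ\hat v-v_0\|+\|f-v_0\|+t+\kappa_J\nu .
$$
By (7), $t\le2a_1\|f-v_0\|+2\nu$. This proves (4).

For (5), take $g$ to be the identity and use $a_1\le2\alpha_J$. $\square$

## Appendix D. Proof of Theorem 3

In this appendix, $E_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the second additional fold. For $u\in\mathcal U$, put $Gu=\Pi_J\mathcal Lu$. Let $\hat G_1u$ and $\hat G_2u$ be the binwise means of $u(S)-\gamma w(A\mid S)u(S')$ on the two additional folds. The pilot $f=g_0\circ\hat v$ minimizes
$$
\mathcal Q(v)=\sup_{u\in\mathcal U}\frac{\big|E_n[(\hat G_1u)(S)\{\hat Y_v-v(S)\}]\big|}{\|\hat G_1u\|_n}
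$$
over $v=g\circ\hat v$ with $g\in\mathcal V\cap\mathcal G_L$, where $0/0=0$.

**Identification.** We have $u=Gu+(u-\Pi_Ju)+\gamma P_Ju$. Lemma 2 and C4, with $c_0\le1/2$, give
$$
\|u\|\le2\kappa_J\|Gu\|,\qquad\eta\|u\|_\infty\le2c_0\|Gu\| .
\tag{11}
$$

**The instruments.** Apply Lemma 4 on a $1/2$-net of the sup-norm unit ball of $\mathcal U$, of size at most $5^d\le5^B$. By linearity and the norm comparison in that lemma, with high probability each of
$$
\|\hat G_1u-Gu\|,\quad\|\hat G_1u-Gu\|_n,\quad\|\hat G_2u-Gu\|_n,\quad\big|\|Gu\|_n-\|Gu\|\big|
$$
is at most $C\eta\|u\|_\infty$ for all $u\in\mathcal U$. For small $c_0$, (11) makes this at most $\|Gu\|/10$. Thus $\|\hat G_1u\|$ and $\|\hat G_1u\|_n$ both lie between $0.8\|Gu\|$ and $1.2\|Gu\|$, and
$$
\langle\hat G_1u,\hat G_2u\rangle_n\ge0.6\,\|Gu\|\,\|\hat G_1u\|_n .
$$
Let $f^*$ be the best comparator in the theorem. Taking $u=f-f^*$ gives
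$$
0.6\,\|G(f-f^*)\|\le\mathcal Q(f)+\mathcal Q(f^*)\le2\mathcal Q(f^*).
\tag{12}
$$

**The comparator.** Condition on the first additional fold. The space $\hat G_1\mathcal U$ has dimension at most $d$, and its members satisfy $\|\psi\|_\infty\lesssim\|\psi\|/\eta$. Apply Bernstein's inequality on a $1/2$-net of its $L^2(\rho)$ unit ball. With high probability, for all $\psi$ in this space,
$$
\big|E_n[\psi\{\hat Y_{f^*}-f^*\}]\big|\lesssim\|\psi\|\Big\{\|\mathcal Tf^*-f^*\|+\sqrt{\frac{d+\ell}n}+\frac{d+\ell}{n\eta}\Big\}.
$$
The last term is at most the preceding one because $d\le B$. Combining this with (11) and (12),
$$
\|f-v_0\|\lesssim\kappa_J\Big\{a_1\|f^*-v_0\|+\sqrt{(d+\ell)/n}\Big\}.
$$
Substitution in (4), with $\nu=0$, proves the theorem. $\square$

## Appendix E. Proofs of Lemma 1 and Theorem 4

### E.1 Proof of Lemma 1

Write $\psi_j=\min(j,B-j)$ and $s_j=\sqrt{F_j(\mu)}$. Set $F_j=s_j=h_j=0$ for $j\in\{0,B\}$.

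**Existence.** Parametrize the knots by the simplex $\{h_j\ge0,\ \sum_{j=1}^{B-1}h_j=2\}$. Each $s_j$ is continuous and vanishes when $h_j=0$. Let $E_j$ be the closed set on which $s_j/\psi_j$ is largest among $1\le j<B$. Every point lies in some $E_j$ with $h_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point. At that point $s_j=b\psi_j$ for a common $b\ge0$. This is a familiar argument from equitable division.

**Size.** We have $F_j\le\mu((y_{j-1},y_j))h_j/4$, so Cauchy–Schwarz gives $\sum_js_j\le1/\sqrt2$. Since $\sum_j\psi_j=\lfloor B^2/4\rfloor\ge2B^2/9$, it follows that $b\le4/B^2$. Hence
$$
\max_js_j\le2/B,\qquad\max_j|s_{j+1}-s_j|\le4/B^2 .
\tag{13}
$$

**Errors.** The following computation holds for arbitrary knots. With $p_j=\Pr(J=j)$, the rounding rule gives
$$
E(y_J-X)^2=\sum_jh_jF_j,\qquad E[(X-y_j)\mathbf 1\{J=j\}]=F_{j+1}-F_j,
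$$
$$
p_j\ge\frac{F_j}{h_j}+\frac{F_{j+1}}{h_{j+1}}\ge\frac{(s_j+s_{j+1})^2}{h_j+h_{j+1}} .
$$
Thus $(F_{j+1}-F_j)^2/p_j\le(s_{j+1}-s_j)^2(h_j+h_{j+1})$. Summing over $j$,
$$
\|y_J-X\|\le\sqrt2\max_js_j,\qquad\big\|E[X\mid J]-y_J\big\|\le2\max_j|s_{j+1}-s_j| .
\tag{14}
$$
Now combine (13) and (14). $\square$

### E.2 Proof of Theorem 4

Let $\mu$ and $\hat\mu$ be the true and first-fold empirical laws of $X$. The Vapnik–Chervonenkis relative deviation inequalities [21, Theorem 5.1] imply that, with high probability,
$$
\sup_{\text{intervals }I}\big|\sqrt{\hat\mu(I)}-\sqrt{\mu(I)}\big|\le\varrho:=C\sqrt{(\log n+\ell)/n}.
$$
The integrand defining $F_j$ takes values in $[0,1]$, and its superlevel sets $I_u$ are intervals. Since $F_j(\mu)=\int_0^1\mu(I_u)\,du$, Minkowski's inequality gives $|\sqrt{F_j(\hat\mu)}-\sqrt{F_j(\mu)}|\le\varrho$ for all knots at once. Moreover $\varrho\lesssim B^{-2}+\eta$, because $\max(B^{-2},\sqrt{B/n})\ge n^{-2/5}$.

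Apply (13) to $\hat\mu$ and (14) to $\mu$. With $W_0=y_J$, this yields
$$
\|W_0-\hat v\|\lesssim B^{-1}+\eta,\qquad\|\Pi_J(\hat v-W_0)\|\lesssim B^{-2}+\eta .
$$
Unbiased rounding gives $P(\hat v-W_0)=0$. Write $\epsilon=\|\hat v-v_0\|$. Lemma 3 with $f^\circ=\hat v$ provides $W\in\mathcal K_J$ with
$$
\mathrm{res}_J(W)\le C_2(B^{-2}+\eta),\qquad\|W-v_0\|\lesssim\alpha_J\epsilon+B^{-1}+\eta ,
$$
where $C_2$ does not depend on $C_1$. Take $C_1\ge4C_2$.

If Step 2 accepts, then $\|V-v_0\|\le\epsilon+2/B$. If it rejects, then (7) gives $\eta\lesssim\alpha_J\epsilon+B^{-1}+\nu$, and there are two cases.

- If $B^{-2}\le\eta$, then $\mathrm{res}_J(W)\le t/2$, and (9) gives the claim.
- If $B^{-2}>\eta$, then $B<n^{1/5}$ and $\mathrm{res}_J(W)+t\lesssim B^{-2}$, and (8) gives the claim.

The calibration bound is Theorem 1. $\square$

## Appendix F. Proof of Theorem 5

### F.1 Upper bound

Take $\delta=0.1$, $\hat w=1$ and $\hat q_v=0$. Then $\nu=0$, $\eta\asymp\eta_B$, $\kappa_J=H$ and $\alpha_J\le K$. Theorem 4 and the trivial bound $\|V-v_0\|\le2$ cover the first two regimes.

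In the third regime, $B\le2n^{1/3}$ gives $\Delta_B\lesssim B^{-2}$. Also $B^{-2}\le\eta_B$ and $B^{-1}\le K\eta_B$. Write $\epsilon=\|\hat v-v_0\|$. On acceptance, $\|V-v_0\|\le\epsilon+CB^{-2}$. On rejection, (7) gives
$$
t<2\|\hat v^\sharp-v_0\|\le2\epsilon+CB^{-2}\le2\epsilon+t/2
$$
for $C_1$ large. Hence $B^{-1}\le K\eta_B\lesssim K\epsilon$, and Theorem 4 gives $\|V-v_0\|\lesssim K\epsilon$. $\square$

### F.2 The hard instances

Let $\rho$ be uniform on the circle $\mathbb R/\mathbb Z$. Let $S'$ be uniform on $[S-\sigma,S+\sigma]$, where $\sigma=1/(8\sqrt H)$. Put $\hat v(s)=\frac14\sin(2\pi s)$.

The operator $P$ is self-adjoint. Its Fourier multipliers are $\operatorname{sinc}(2\pi k\sigma)$, where $\operatorname{sinc}x=\sin x/x$. It annihilates functions with mean zero over $U$. In particular,
$$
\mathcal L\hat v=\vartheta\hat v,\qquad0\le\vartheta\le H^{-1}+(2\pi\sigma)^2/6\le2/H.
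$$

Fix an integer $N\ge256\sqrt H$. Divide $I=[0,1/8]$, on which $\hat v'\ge1$, into $N$ equal cells. Let $\phi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. For $\xi\in\{-1,0,1\}^N$, put $\phi_\xi=\sum_j\xi_j\phi_j$.

Set $\zeta=c\eta_B$ and $\lambda=300\zeta$. Instance $\xi$ has value function $\hat v+\lambda\phi_\xi$ and mean reward $r_\xi=\vartheta\hat v+\lambda\mathcal L\phi_\xi$. Rewards take values $\pm1$ and are independent of $S'$ given $S$. Since $\eta_B\le1/H$, for small $c$ we have $|r_\xi|\le1/(2H)+2\lambda\le1/H$. So every instance lies in $\mathcal M_\gamma$. Write $\mathrm{Cal}_\xi$ for its calibration error and $\mathbb P_\xi$ for the law of its $2n$ transitions.

Define the energy $\mathcal E(x)=\langle x,\mathcal Lx\rangle$. Call a predictor $V$ *sharp* if $\mathcal E(V-\hat v)\le c_*/N^2$, where $c_*$ is a small absolute constant.

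**Lemma 8 (Sharp predictors separate instances).** *If $V$ is sharp and $\xi,\xi'$ differ in at least $N/4$ coordinates, then $\mathrm{Cal}_\xi(V)+\mathrm{Cal}_{\xi'}(V)\ge\lambda/128>2\zeta$.*

*Proof.* We first recover the state approximately from $V$. Let $x=V-\hat v$. For $p\in[-1,1]$ we have $1-\gamma p\ge(1-p)/2$. Also $\sin^2y\lesssim1-\operatorname{sinc}y$, and the map $x\mapsto(Px)'$ has multipliers $i\sin(2\pi k\sigma)/\sigma$. Parseval's identity therefore gives
$$
\|x-Px\|^2\le4\mathcal E(x)\le4c_*/N^2,\qquad\|(Px)'\|^2\lesssim H\mathcal E(x)\le c_* .
$$

Let $I_0$ be the set of $s\in I$ such that $|(Px)'|$ has average at most $1/2$ on every subinterval of $I$ with endpoint $s$. This set is closed. The Hardy–Littlewood maximal inequality gives $\rho(I\setminus I_0)\lesssim\sqrt{c_*}$. The absolutely continuous function $\Phi=\hat v+Px$ satisfies $|\Phi(s)-\Phi(s')|\ge|s-s'|/2$ on $I_0$.

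Let $\hat S$ be the smallest point of $I_0$ that minimizes $|\Phi(\cdot)-V|$. It is a function of the realized prediction. When $S\in I_0$,
$$
|\hat S-S|\le4|V-\Phi(S)|=4|x-Px|.
$$
Let $q$ be the probability that $S\in I$ and that $S,\hat S$ lie in different half-cells. The points of $I$ within $b/N$ of a half-cell boundary have mass at most $4b$. By Markov's inequality,
$$
q\le C\sqrt{c_*}+64c_*/b^2+4b.
$$
With $b=c_*^{1/3}$ and $c_*$ small, $q\le1/1024$.

Now let $\phi=\phi_\xi-\phi_{\xi'}$, so that $|\phi|\le2$ and $\|\phi\|^2\ge1/32$. The integral of $\phi$ over any arc is at most $1/(4N)$ in absolute value. Hence $\|P\phi\|_\infty\le\sqrt H/N\le1/256$. The Bellman residuals of $V$ in the two instances differ by $\lambda\mathcal L\phi$. Testing both against $\phi(\hat S)$ gives
$$
2\{\mathrm{Cal}_\xi(V)+\mathrm{Cal}_{\xi'}(V)\}\ge\lambda E[\phi(\hat S)\mathcal L\phi(S)]\ge\lambda\Big(\frac1{32}-8q-\frac2{256}\Big)\ge\frac\lambda{64}.\qquad\square
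$$

**Lemma 9 (Information bounds).** *For $\xi\in\{\pm1\}^N$, $\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\mathbf0})\le2n\lambda^2$. The uniform mixture $\bar{\mathbb P}$ of these laws satisfies $\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_{\mathbf0})\le e^{2n^2\lambda^4/N}-1$.*

*Proof.* For one transition, the likelihood ratios of $\xi$ and $\xi'$ have inner product $1+\xi^\top\Gamma\xi'$ under instance $\mathbf0$, where
$$
\Gamma_{jk}=\lambda^2\int\frac{\mathcal L\phi_j\,\mathcal L\phi_k}{1-r_{\mathbf0}^2}\,d\rho .
$$
We have $|r_{\mathbf0}|\le1/2$ and $\|\mathcal L\|\le2$, and the $\phi_j$ are orthogonal with squared norm $1/(8N)$. Hence $\|\Gamma\|_{\rm op}\le\lambda^2/N$. The first claim follows from $\mathrm{KL}\le\chi^2$ for each transition. For the second, take independent uniform $\xi,\xi'$. Then
$$
1+\chi^2\le Ee^{2n\xi^\top\Gamma\xi'}\le Ee^{2n^2|\Gamma\xi|^2}\le e^{2n^2\lambda^4/N}.\qquad\square
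$$

### F.3 Lower bound

Suppose a procedure attains $(c\eta_B,C'K,c\Delta^\star)$. Say that it *succeeds* when both required inequalities hold. Implicit constants may now depend on $C'$, but not on $c$.

**The third regime.** Take $N=256B^2$. This is admissible because $B^{-2}\le\eta_B\le1/H$. Let $\mathcal A$ be the event that $V$ is sharp and $\mathrm{Cal}_{\mathbf0}(V)\le\zeta$.

In instance $\mathbf0$ we have $\hat v=v_0$. Success then gives $\mathcal E(V-\hat v)\le2\|V-\hat v\|^2\le2c^2B^{-4}$, so $V$ is sharp for small $c$. Thus $\mathbb P_{\mathbf0}(\mathcal A)\ge0.9$. By Lemma 8, $\mathcal A$ excludes success in every instance $\xi\in\{\pm1\}^N$, so $\bar{\mathbb P}(\mathcal A)\le0.1$. But $n^2\lambda^4/N\lesssim c^4$. For small $c$, this contradicts Lemma 9.

**The first two regimes.** Take $N=\lceil256\max(B,\sqrt H)\rceil$. Success in instance $\xi$ implies
$$
\|V-\hat v\|\le\omega:=(C'K+1)\lambda+c\Delta^\star\lesssim c(K\eta_B+\Delta^\star).
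$$
We show that it also implies that $V$ is sharp.

*Case 1: the second regime, or the first with $B\ge H$.* In the second regime, $B^{-2}\le\eta_B<1/(KB)$, so $B>K\ge\sqrt H$. In the first with $B\ge H$, we have $K\eta_B\le H/B^2\le1/B$. Either way $N\asymp B$ and $\omega\lesssim c/B$. Hence $\mathcal E(V-\hat v)\le2\omega^2\lesssim c^2/N^2$.

*Case 2: the first regime with $B<H$.* Now $\eta_B\le\min(B^{-2},H^{-1})\lesssim N^{-2}$ and $\Delta^\star\lesssim H/N^2$. Thus $\omega\lesssim cH/N^2\le c$. Here we bound the energy using calibration. With $x=V-\hat v$, the Bellman residual of $V$ is $\lambda\mathcal L\phi_\xi-\mathcal Lx$. Testing it against $V$ gives
$$
|\langle V,\mathcal Lx\rangle|\le(\zeta+2\lambda)\|V\|.
$$
Since $\langle V,\mathcal Lx\rangle=\vartheta\langle\hat v,x\rangle+\mathcal E(x)$, we conclude that
$$
\mathcal E(x)\le3\lambda(1+\omega)+\omega/H\lesssim c/N^2 .
$$

In both cases $V$ is sharp for small $c$. By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign vectors at pairwise Hamming distance at least $N/4$. By Lemma 8, a sharp $V$ has calibration error at most $\zeta$ for at most one of them. The procedure therefore identifies the true vector with probability at least $0.9$. Fano's inequality and Lemma 9 bound the average probability of correct identification by
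$$
\frac{2n\lambda^2+\log2}{N/8}\le\frac{2(300c)^2B+\log2}{32B},
$$
which is below $0.9$ for small $c$. This contradiction proves (b). $\square$

### F.4 The factor $\sqrt H$

Let the state be a pair $(x,y)$ of uniform signs with $E[xy]=\gamma$. The next state is $(y,y')$, where $y'=y$ with probability $(1+\gamma)/2$, independently of the past. This chain is stationary. Put $b=(1-\gamma)/2$ and
$$
v_0=bx,\qquad R=r=b(x-\gamma y),\qquad\hat v=b\gamma y.
$$
Then $\|\hat v-v_0\|=b\sqrt{1-\gamma^2}$ and $E[r\mid\hat v]=0$. For any randomized function $V$ of $\hat v$,
$$
\mathrm{Cal}(V)\,\|V\|\ge\langle V,\mathcal LV\rangle\ge\|V\|^2/H .
$$
Therefore
$$
\|V-v_0\|\ge\frac{\|\hat v-v_0\|}{\sqrt{1-\gamma^2}}-H\,\mathrm{Cal}(V).
$$
A post-hoc procedure whose calibration error and additive error both tend to zero must thus have $K\ge(1-\gamma^2)^{-1/2}\ge\sqrt{H/2}$.
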